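\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ef}{\widehat{F}_S}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FI}{\mathrm{FI}}

\title{Generalization Bounds for Heavy-Tailed SDEs\\ through a Pointwise Generator Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dupuis and \c{S}im\c{s}ekli (2024) bounded the generalization error of an SDE driven by $\alpha$-stable noise, with high probability, in terms of the squared gradient norms along its trajectory. Their proof extracts an entropy flow from the fractional Fokker--Planck equation and then studies the dissipation term to second order. We give a complete proof of their theorem in little more than a page. The entropy flow is obtained by applying the generator of the SDE to a one-line algebraic identity. This requires no adjoint operator, no integration by parts and no second-order analysis. We obtain the same leading constant and a slightly smaller confidence term, under weaker regularity assumptions.
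\end{abstract}

\section{Introduction}

Let $\mathcal{Z}$ be a data space with distribution $\mu_z$, and let $\ell:\R^d\times\mathcal{Z}\to\R_+$ be a loss. A learner who observes $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$ can evaluate the empirical risk of a parameter $w$, but is judged on its population risk. The difference is the generalization gap
\[
G_S(w):=\E_{z\sim\mu_z}[\ell(w,z)]-\frac1n\sum_{i=1}^n\ell(w,z_i).
\]
Training uses a differentiable surrogate $f$, with empirical mean $\ef(w):=\frac1n\sum_i f(w,z_i)$. We consider the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
dW_t^S=-\nabla V_S(W_t^S)\,dt+\sigma_1\,dL_t^\alpha,
\qquad V_S(w):=\ef(w)+\frac{\eta}{2}\|w\|^2,
\end{equation}
where $\eta,\sigma_1>0$ and $L^\alpha$ is a rotationally invariant stable process of index $\alpha\in(1,2)$. Such equations model stochastic gradient descent with heavy-tailed noise \citep{simsekli2019}.

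Write $\rho_t^S$ for the law of $W_t^S$ and $G_S(T):=\int G_S\,d\rho_T^S$. The main result of \citet{ds2024}, cited below as [DS], is their Theorem 4.4. It states that, with probability at least $1-\zeta$,
\begin{equation}\label{eq:ds}
G_S(T)\le 2s\sqrt{\frac{K_{\alpha,d}}{n\sigma_1^\alpha}\,I(T,S)+\frac{\Lambda+\log(3/\zeta)}{n}},
\qquad I(T,S):=\int_0^T\!\!\int\|\nabla\ef\|^2\,d\rho_t^S\,dt.
\end{equation}
Here $s$ is the subgaussian constant of $\ell$, the term $\Lambda$ accounts for the initialization, and $K_{\alpha,d}$ is given in \eqref{eq:K}. Our goal is a short proof of this theorem.

\paragraph{Related work.}
For Langevin dynamics, \citet{mou2018} combined a PAC-Bayesian bound with an estimate of the \emph{entropy flow}, the time derivative of the Kullback--Leibler (KL) divergence to a prior. For stable noise, \citet{raj2023} obtained bounds in expectation by algorithmic stability. [DS] carried the entropy flow method over to \eqref{eq:sde} by adapting computations of \citet{gentil2008}. The method has since been extended to R\'enyi divergences and differential privacy \citep{dupuis2025a} and to Poissonized Markov chains \citep{dupuis2025b}. We know of no proof of \eqref{eq:ds} other than the original one.

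We keep the strategy of Mou et al.\ and [DS], and change the way it is carried out. Our tools have the following precedents. For jump processes with a bounded generator, it is classical that entropy dissipation is an integrated Bregman divergence; see \citet[Eqs.~(4)--(5)]{hilder2018}. The closest computation is that of \citet{dupuis2025b}, who deduce this from invariance for generators $P-\mathrm{Id}$, with $P$ a Markov kernel. Evaluating a nonlocal operator at a zero of a convexity remainder is the mechanism behind the inequality of \citet{cordoba2003}. Cutoff functions are a standard way to justify entropy estimates for diffusions \citep{bogachev2016}. Finally, our PAC-Bayesian step is a known argument \citep{hellstrom2020}, based on a Gaussian linearization \citep[Theorem 2.6]{wainwright2019}.

\paragraph{Contributions.}
\begin{itemize}
\item We derive the entropy flow of \eqref{eq:sde} from the identity \eqref{eq:algebra} below. The identity can be multiplied by a cutoff \emph{before} the generator is applied. The drift, the singular jump kernel and the behavior at infinity are then handled in one step, using only compactly supported test functions.
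\item We deduce \eqref{eq:ds} with the same constant $K_{\alpha,d}$. The proof gives a two-sided bound for all $T$ simultaneously, with $\sqrt2$ in place of $3$. It does not need the decay condition of [DS], and it replaces their domination condition on spatial derivatives by finiteness of the Fisher information.
\end{itemize}
The proofs are in the appendix. They rely on no result of [DS].

\section{Technical Background}

\subsection{L\'evy processes and generators}

We normalize $L^\alpha$ by $\E[e^{i\xi\cdot L_t^\alpha}]=e^{-t\|\xi\|^\alpha}$, and write $d\theta$ for the uniform \emph{probability} measure on the unit sphere of $\R^d$. In polar coordinates $h=r\theta$, the L\'evy measure of $\sigma_1L^\alpha$ is \citep[Example 2.4]{bottcher2013}
\begin{equation}\label{eq:nu}
\nu(dh)=\sigma_1^\alpha c_{\alpha,d}\,\frac{dr}{r^{1+\alpha}}\,d\theta,
\qquad
c_{\alpha,d}:=\frac{\alpha2^\alpha\,\Gamma(\frac{d+\alpha}{2})}{\Gamma(1-\frac\alpha2)\,\Gamma(\frac d2)}.
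\end{equation}
When $\nabla V_S$ is Lipschitz, \eqref{eq:sde} has a unique solution. Its generator acts on $C_c^2$, the compactly supported $C^2$ functions, by \citep[Chapter 6]{applebaum2009}
\[
A\varphi(x)=-\nabla V_S(x)\cdot\nabla\varphi(x)+\int\big(\varphi(x+h)-\varphi(x)-\nabla\varphi(x)\cdot h\,\mathbf{1}_{\|h\|\le1}\big)\,\nu(dh).
\]
The function $A\varphi$ is bounded and continuous. The integral term is $-\sigma_1^\alpha(-\Delta)^{\alpha/2}\varphi(x)$.

As in [DS], the prior $\pi$ is the invariant law of the Ornstein--Uhlenbeck process obtained by setting $\ef=0$ in \eqref{eq:sde}. It is the stable law with characteristic function $\exp(-\sigma_1^\alpha\|\xi\|^\alpha/(\alpha\eta))$. It has a smooth positive density and does not depend on $S$.

We use three basic facts about $\varphi\in C_c^2$:
\begin{align}
\frac{d}{dt}\int\varphi\,d\rho_t^S&=\int A\varphi\,d\rho_t^S, \label{eq:dynkin}\\
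\int A\varphi\,d\pi&=-\int\nabla\ef\cdot\nabla\varphi\,d\pi, \label{eq:invariance}\\
A\varphi(x)&=\int\varphi(x+h)\,\nu(dh)\qquad\text{if }\varphi\ge0\text{ and }\varphi(x)=0. \label{eq:minimum}
\end{align}
The first is Dynkin's formula. The second is the invariance of $\pi$, since the Ornstein--Uhlenbeck generator is $A+\nabla\ef\cdot\nabla$. The third holds because the gradient vanishes at a minimum.

\subsection{PAC-Bayesian bounds}

Recall that $\KL(\rho\|\pi):=\int\log(d\rho/d\pi)\,d\rho$. The following bound reduces our task to estimating $\KL(\rho_T^S\|\pi)$. Up to the choice of a parameter, it is a bound found in \citet{hellstrom2020}. We include its proof in Appendix~\ref{app:pac}.

\begin{theorem}\label{thm:pac}
Let Assumption~\ref{ass:subgaussian} hold and let $\zeta\in(0,1)$. With probability at least $1-\zeta$ over $S$, every probability measure $\rho$ with $\KL(\rho\|\pi)<\infty$ satisfies
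\[
\int G_S^2\,d\rho\le\frac{4s^2}{n}\Big(\KL(\rho\|\pi)+\log\frac{\sqrt2}{\zeta}\Big).
\]
\end{theorem}

\section{Main Assumptions}

All our assumptions follow from those of [DS, Theorem 4.4], as we check in Appendix~\ref{app:assumptions}. The first two concern the losses.

\begin{assumption}\label{ass:subgaussian}
The loss $\ell$ is measurable, and $\E_z\big[e^{\lambda(\ell(w,z)-\E_{z'}[\ell(w,z')])}\big]\le e^{\lambda^2s^2/2}$ for all $w\in\R^d$ and $\lambda\in\R$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
For every $z$, the gradient $\nabla_wf(\cdot,z)$ is $M$-Lipschitz.
\end{assumption}

The third concerns the law of the process. Leaving the dependence on $S$ implicit, set
\[
\Phi(a):=a\log a,\qquad v_t:=\frac{d\rho_t^S}{d\pi},\qquad H(t):=\KL(\rho_t^S\|\pi)=\int\Phi(v_t)\,d\pi.
\]

\begin{assumption}\label{ass:regular}
For almost every $S$, the function $(t,x)\mapsto v_t(x)$ is positive and of class $C^{1,2}$ on $(0,\infty)\times\R^d$, and $H(t)<\infty$ for all $t>0$. On each compact subinterval of $(0,\infty)$, the functions $|\partial_t\Phi(v_t)|$ have a common $\pi$-integrable majorant.
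\end{assumption}

By dominated convergence, $H$ is then $C^1$ on $(0,\infty)$, with $H'(t)=\int\partial_t\Phi(v_t)\,d\pi$.

\section{Generalization Bounds via a Generator Identity}

The Bregman divergence of $\Phi$ is $D(a,b):=a\log(a/b)-a+b$, for $a,b>0$. It is nonnegative and vanishes when $a=b$. For a positive $C^1$ function $v$, define the Bregman integral and the Fisher information by
\[
B(v):=\iint D\big(v(x),v(x+h)\big)\,\nu(dh)\,\pi(dx),
\qquad
\FI(v):=\int\frac{\|\nabla v\|^2}{v}\,d\pi.
\]
The next lemma gives the formula of [DS, Lemma 4.1] for our $\Phi$, under weaker hypotheses.

\begin{lemma}[Entropy flow]\label{lem:flow}
Let Assumptions~\ref{ass:smooth} and \ref{ass:regular} hold. For almost every $S$, and every $t>0$ such that $\nabla\ef\cdot\nabla v_t\in L^1(\pi)$,
\[
H'(t)=-B(v_t)-\int\nabla\ef\cdot\nabla v_t\,d\pi.
\]
\end{lemma}

\subsection{Warm-up: the identity without a cutoff}

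Since $\Phi'(b)=1+\log b$, the definition of $D$ can be rearranged as
\begin{equation}\label{eq:algebra}
a\,\Phi'(b)=b+\Phi(a)-D(a,b).
\end{equation}
To see why this gives Lemma~\ref{lem:flow}, ignore for a moment that test functions must have compact support. Take $a=v_t(x)$ and $b=v_t(y)$, and apply $A$ in the variable $y$ at $y=x$. The term $\Phi(a)$ is constant in $y$, and $D(a,b)$ has a zero minimum at $y=x$. So \eqref{eq:minimum} gives
\[
v_t(x)\,A[\Phi'(v_t)](x)=Av_t(x)-\int D\big(v_t(x),v_t(x+h)\big)\,\nu(dh).
\]
By \eqref{eq:dynkin} and \eqref{eq:invariance}, the integrals of these three terms against $\pi$ are the three terms of the lemma. The actual proof, in Appendix~\ref{app:flow}, is the same computation with \eqref{eq:algebra} multiplied by a cutoff $\chi(y)$.

\subsection{Purely heavy-tailed case}

The last assumption compares the contribution of jumps of length $r$ with the Fisher information. For $r>0$, let
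\begin{equation}\label{eq:J}
J_v(r):=\frac{2d}{r^2}\iint D\big(v(x),v(x+r\theta)\big)\,d\theta\,\pi(dx).
\end{equation}
This is the spherical Fisher information of [DS], written without derivatives (see Appendix~\ref{app:assumptions}).

\begin{assumption}\label{ass:R}
There is a constant $R>0$ such that, for almost every $S$ and almost every $t>0$, we have $\FI(v_t)<\infty$ and $J_{v_t}(r)\ge\frac12\FI(v_t)$ for all $r\in(0,R]$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:subgaussian}, \ref{ass:smooth}, \ref{ass:regular} and \ref{ass:R} hold, and let $\zeta\in(0,1)$. With probability at least $1-\zeta$ over $S\sim\mu_z^{\otimes n}$, for all $T>0$,
\[
|G_S(T)|\le2s\sqrt{\frac{K_{\alpha,d}}{n\sigma_1^\alpha}\,I(T,S)+\frac{\Lambda+\log(\sqrt2/\zeta)}{n}},
\]
where $\Lambda:=\limsup_{t\to0}\KL(\rho_t^S\|\pi)$ and
\begin{equation}\label{eq:K}
K_{\alpha,d}:=\frac{(2-\alpha)\,d}{c_{\alpha,d}\,R^{2-\alpha}}
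=\frac{(2-\alpha)\,\Gamma(1-\frac\alpha2)\,d\,\Gamma(\frac d2)}{\alpha2^\alpha\,\Gamma(\frac{d+\alpha}{2})\,R^{2-\alpha}}.
\end{equation}
In particular, \eqref{eq:ds} holds.
\end{theorem}

\subsection{Noise with a Brownian part}

The same argument recovers [DS, Corollary 4.2] and the mixed-noise bound of their Appendix C.7.

\begin{corollary}\label{cor:brownian}
Add to \eqref{eq:sde} an independent Brownian motion of scale $\sqrt2\,\sigma_2>0$, and let $\pi$ be the invariant law of the new equation when $\ef=0$. Then Theorem~\ref{thm:main} holds with $K_{\alpha,d}/\sigma_1^\alpha$ replaced by $(4\sigma_2^2+\sigma_1^\alpha/K_{\alpha,d})^{-1}$. If only the condition $\FI(v_t)<\infty$ is kept from Assumption~\ref{ass:R}, it holds with $(4\sigma_2^2)^{-1}$.
\end{corollary}

\section{Comparison with the Original Proof}

\paragraph{Entropy flow.}
In [DS, Appendix C.1], the flow is computed from the Fokker--Planck equations of $\rho_t^S$ and $\pi$. The computation integrates by parts three times, uses the self-adjointness of the fractional Laplacian twice, and simplifies a nine-term singular integrand. It needs a decay hypothesis for the boundary terms, and it applies self-adjointness to functions such as $\log v_t$, which need not be bounded. All of this is replaced by \eqref{eq:algebra}. The limit that removes our cutoff uses the linear growth of the drift in place of a decay hypothesis.

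\paragraph{Dissipation.}
In [DS, Appendix C.3], three lemmas express the Bregman integral through products of directional derivatives, differentiate the resulting kernel, and prove that $J_v$ is continuous at $0$. They require a domination hypothesis involving second derivatives of $v_t$. With \eqref{eq:J}, the lower bound on $B(v_t)$ is an integration in polar coordinates. Differentiability and continuity play no role. A one-line form of the first lemma remains, and serves only to match the two definitions of $J_v$.

\paragraph{Concentration.}
In [DS, Appendix B], an exponential moment of $G_S^2$ is bounded by integrating tail bounds, estimating every moment and summing a series. Here a single Gaussian integral suffices. The final use of Young's inequality is common to both proofs.

\section{Conclusion}

The bound of Dupuis and \c{S}im\c{s}ekli follows from Dynkin's formula, the invariance of the prior and the vanishing of a gradient at a minimum. Our proof keeps their structural hypothesis, Assumption~\ref{ass:R}. It gives no estimate of the radius $R$, which would be a natural next step.

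\appendix

\bigskip
\noindent\textbf{Organization of the appendix.}
Appendix~\ref{app:pac} proves the PAC-Bayesian bound. Appendix~\ref{app:main} proves the entropy flow formula and the generalization bounds. Appendix~\ref{app:assumptions} checks that the hypotheses of [DS] imply ours.

\section{Proof of the PAC-Bayesian bound}\label{app:pac}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
By Assumption~\ref{ass:subgaussian} and independence, $\E_S[e^{\lambda G_S(w)}]\le e^{\lambda^2s^2/(2n)}$ for all $w$ and $\lambda$. Put $g_S:=nG_S^2/(4s^2)$, and let $N$ be a standard normal variable independent of $S$. By Tonelli's theorem, for every $w$,
\[
\E_S\big[e^{g_S(w)}\big]=\E_N\E_S\Big[e^{N\sqrt{n/(2s^2)}\,G_S(w)}\Big]\le\E_N\big[e^{N^2/4}\big]=\sqrt2.
\]
By Markov's inequality, $\int e^{g_S}d\pi\le\sqrt2/\zeta$ with probability at least $1-\zeta$. On this event, Jensen's inequality gives, for every $\rho$ with $\KL(\rho\|\pi)<\infty$,
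\[
\int g_S\,d\rho-\KL(\rho\|\pi)=\int\log\frac{e^{g_S}}{d\rho/d\pi}\,d\rho\le\log\int e^{g_S}\,d\pi\le\log\frac{\sqrt2}{\zeta}.\qedhere
\]
\end{proof}

\section{Proofs of the main results}\label{app:main}

\subsection{The entropy flow}\label{app:flow}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Fix $S$ and $t$, write $v=v_t$, and let $0\le\chi\in C_c^2$. For fixed $x$, \eqref{eq:algebra} gives
\[
v(x)\,\chi(y)\Phi'(v(y))=\chi(y)v(y)+\Phi(v(x))\,\chi(y)-\chi(y)D\big(v(x),v(y)\big).
\]
Each term is a $C_c^2$ function of $y$, and $\chi(y)D(v(x),v(y))$ is nonnegative and vanishes at $y=x$. Applying $A$ at $y=x$ and using \eqref{eq:minimum}, we get
\[
v(x)\,A[\chi\Phi'(v)](x)=A[\chi v](x)+\Phi(v(x))\,A\chi(x)-\int\chi(x+h)\,D\big(v(x),v(x+h)\big)\,\nu(dh).
\]
The first three terms are $\pi$-integrable, because $v,\Phi(v)\in L^1(\pi)$ and $A$ maps $C_c^2$ to bounded functions. Integrate against $\pi$. On the left, use \eqref{eq:dynkin} for the fixed test function $\chi\Phi'(v)$, which gives $\int\chi\Phi'(v)\,\partial_tv_t\,d\pi$. On the right, use \eqref{eq:invariance} for $\chi v$. The result is
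\begin{equation}\label{eq:local}
\begin{aligned}
\int\chi\,\partial_t\Phi(v_t)\,d\pi={}&-\iint\chi(x+h)\,D\big(v(x),v(x+h)\big)\,\nu(dh)\,\pi(dx)-\int\chi\,\nabla\ef\cdot\nabla v\,d\pi\\
&+\int\big(\Phi(v)\,A\chi-v\,\nabla\ef\cdot\nabla\chi\big)\,d\pi.
\end{aligned}
\end{equation}

Now take $\chi=\chi_k:=\chi_1(\cdot/k)$, where $\chi_1\in C_c^2$ is radially nonincreasing and equals $1$ near $0$. Then $\chi_k\uparrow1$ as $k\to\infty$. The double integral in \eqref{eq:local} tends to $B(v)$ by monotone convergence. The other two integrals on the first line tend to $H'(t)$ and $\int\nabla\ef\cdot\nabla v\,d\pi$ by dominated convergence.

By scaling, $(-\Delta)^{\alpha/2}\chi_k=O(k^{-\alpha})$ and $\nabla\chi_k=O(1/k)$ uniformly, and $\nabla\chi_k$ is supported in a ball of radius $O(k)$. The fields $\nabla\ef$ and $\nabla V_S$ grow at most linearly, by Assumption~\ref{ass:smooth}. Hence $A\chi_k$ and $\nabla\ef\cdot\nabla\chi_k$ are uniformly bounded and tend to $0$ pointwise. By dominated convergence, the second line of \eqref{eq:local} tends to $0$.
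\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $S$ outside the null sets of the assumptions, and fix $T>0$. We may assume that $\Lambda$ and $I(T,S)$ are finite, since otherwise the bound is vacuous. Put $\kappa:=K_{\alpha,d}/\sigma_1^\alpha$. For almost every $t$, \eqref{eq:nu}, \eqref{eq:J} and Assumption~\ref{ass:R} give
\[
B(v_t)=\frac{\sigma_1^\alpha c_{\alpha,d}}{2d}\int_0^\infty J_{v_t}(r)\,r^{1-\alpha}\,dr
\ge\frac{\sigma_1^\alpha c_{\alpha,d}\,R^{2-\alpha}}{4d\,(2-\alpha)}\,\FI(v_t)=\frac{\FI(v_t)}{4\kappa}.
\]
By Young's inequality,
\[
\int|\nabla\ef\cdot\nabla v_t|\,d\pi\le\frac{\FI(v_t)}{4\kappa}+\kappa\int\|\nabla\ef\|^2\,d\rho_t^S,
\]
and the right-hand side is finite for almost every $t\in(0,T)$. For such $t$, Lemma~\ref{lem:flow} applies and yields
\[
H'(t)\le\kappa\int\|\nabla\ef\|^2\,d\rho_t^S.
\]
Since $H$ is $C^1$, we may integrate over $[\varepsilon,T]$ and let $\varepsilon\to0$ to get $H(T)\le\Lambda+\kappa\,I(T,S)$. On the event of Theorem~\ref{thm:pac}, which does not depend on $T$, it follows that
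\[
G_S(T)^2\le\int G_S^2\,d\rho_T^S\le\frac{4s^2}{n}\Big(\kappa\,I(T,S)+\Lambda+\log\frac{\sqrt2}{\zeta}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:brownian}}

\begin{proof}
The generator gains the term $\sigma_2^2\Delta$. Facts \eqref{eq:dynkin} and \eqref{eq:invariance} are unchanged, and the right-hand side of \eqref{eq:minimum} gains $\sigma_2^2\Delta\varphi(x)$. As $b\to a$, we have $D(a,b)=(b-a)^2/(2a)+o((b-a)^2)$. So the Laplacian of $y\mapsto\chi(y)D(v(x),v(y))$ at $y=x$ is $\chi(x)\|\nabla v(x)\|^2/v(x)$, and the right-hand side of \eqref{eq:local} gains $-\sigma_2^2\int\chi\|\nabla v\|^2v^{-1}\,d\pi$. Since $\Delta\chi_k=O(k^{-2})$, the same limit proves Lemma~\ref{lem:flow} with $B(v_t)+\sigma_2^2\,\FI(v_t)$ in place of $B(v_t)$. The proof of Theorem~\ref{thm:main} now works with $1/\kappa=4\sigma_2^2+\sigma_1^\alpha/K_{\alpha,d}$. If we use only $B(v_t)\ge0$, it works with $1/\kappa=4\sigma_2^2$.
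\end{proof}

\section{Comparison of the assumptions}\label{app:assumptions}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It shows that the theorem contains [DS, Theorem 4.4].

Our Assumptions~\ref{ass:subgaussian} and \ref{ass:smooth} are contained in their Assumptions 3.1 and 3.2. They assume throughout that the density of $\rho_t^S$ is $C^1$ in time and $C^2$ in space. The same then holds for $v_t$, because the density of $\pi$ is smooth and positive. The rest of our Assumption~\ref{ass:regular} is given by the opening sentence and item 1 of their Assumption 3.3.

Their Assumption 4.3 asks that $J_{v_t}(r)\ge\frac12J_{v_t}(0)$ on $[0,R]$. There $J_v(0):=\FI(v)$ and, with $q(a):=v(x+a\theta)$,
\[
J_v(r):=\frac{2d}{r^2}\iint_{0\le a\le b\le r}\left(\iint\frac{q'(a)\,q'(b)}{q(b)}\,d\theta\,\pi(dx)\right)da\,db,\qquad r>0.
\]
After the substitutions $y=x+b\theta$ and $\theta\to-\theta$, the integrand times the density of $\pi$ is the function dominated in item 2 of their Assumption 3.3, at parameters $(b-a,b)$. Hence the integral converges absolutely, and the case $a=b=0$ gives $\FI(v_t)<\infty$. We may therefore integrate first in $a$ and $b$:
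\[
\int_0^r\frac{q'(b)}{q(b)}\big(q(b)-q(0)\big)\,db=q(r)-q(0)-q(0)\log\frac{q(r)}{q(0)}=D\big(v(x),v(x+r\theta)\big).
\]
Thus their $J_v(r)$ equals \eqref{eq:J}, and their Assumption 4.3 implies our Assumption~\ref{ass:R}.

The implication also holds if $J_v(0)$ is read as $\lim_{r\to0}J_v(r)$. Indeed, $r^{-2}D(v(x),v(x+r\theta))$ tends to $(\theta\cdot\nabla v(x))^2/(2v(x))$, whose average over $\theta$ is $\|\nabla v(x)\|^2/(2d\,v(x))$. Fatou's lemma then gives $\liminf_{r\to0}J_v(r)\ge\FI(v)$.

Item 3 of their Assumption 3.3 and their Assumption 3.4 are not needed.

\end{document}
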